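\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\RD}{\underline R^{\mathrm{DIC}}}
\newcommand{\RB}{\overline R^{\mathrm{BIC}}}

\title{Robust DIC--BIC Equivalence with Unknown Independent Signals:\\
Under a Monotone Hazard Rate It Holds for Two Bidders and Fails for More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller knows the common prior of bidders' independent private values. She does not know what each bidder has learned about his own value, and different bidders may have different signals. Suppose the prior has a continuous positive density on $[0,1]$ and a nondecreasing hazard rate. With two bidders, an explicit dominant-strategy (DIC) auction guarantees the worst-case optimal Bayesian (BIC) revenue. With three or more, the best DIC guarantee is strictly lower. If the seller knows only the means of independent values in $[0,1]$, equality holds for two bidders with a common mean. It fails for $n\ge3$ bidders whose common mean is at least an explicit threshold, which tends to zero as $n$ grows. (JEL C72, D44, D82, D83.)
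\end{abstract}

\section{Introduction}

When values are independent and their distributions are known, a seller loses nothing by insisting on dominant strategies (Myerson, 1981). Bachrach, Chen, Talgam-Cohen, Yang, and Zhang (2026) ask whether this remains true when she knows less. They compare the best revenue guarantee of a dominant-strategy incentive compatible (DIC) mechanism with the lowest optimal Bayesian incentive compatible (BIC) revenue over the distributions she considers possible. They call equality of the two \emph{robust DIC--BIC equivalence}, and prove it for a seller who knows the expected highest or second-highest value.

Those statistics describe the market as a whole. This paper studies a seller whose information concerns each bidder separately, so that Nature may choose a different distribution for each. In the leading case, the seller knows the prior distribution of values but not the bidders' independent signals. In the second case, she knows only each bidder's mean. Values lie in $[0,1]$ throughout. A prior is called \emph{regular} if it has a continuous positive density on $[0,1]$ and a strictly increasing virtual value.

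With two bidders, equivalence holds for every common regular prior and for every common mean (Theorem~\ref{t1}). The optimal mechanism is a second-price auction whose random reserve depends on the losing bid. When the common mean $m$ is known, its revenue at values $(x,y)$ is at least
\[
R+(x-m)f(y)+(y-m)f(x),
\]
where $R$ is the worst-case Bayesian revenue and $f$ is explicit. The last two terms have expectation zero under every feasible pair of distributions.

With $n\ge3$ bidders, equivalence fails for every common regular prior with a nondecreasing hazard rate (Theorem~\ref{t2}). For this class, which includes the uniform prior, the number of bidders alone decides the question. Equivalence also fails for every common regular prior whose mean is at least a threshold $m_n$, where $m_3\approx0.367$, $m_4\approx0.126$, and $m_n\to0$. The same threshold applies when only a common mean is known, and there is a version for unequal means (Theorem~\ref{t3}).

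The two conclusions have one source. Revenue is linear in each bidder's distribution separately. If it is minimized at a point where each distribution can be perturbed in both directions, it must be \emph{constant} along all such perturbations. Competition works against this, because the second-highest value has a kink where two bids tie. With two bidders, the virtual value is zero on the part of the worst-case distribution that Nature can perturb freely. The seller can then remove the kink at no cost by sometimes withholding the good. With three or more bidders, under the conditions above, an optimal mechanism would have to sell with probability one, and the kink cannot be removed. The same obstruction appears with two bidders once a known lower bound on values makes withholding costly (Theorem~\ref{t3}(ii)). Table~\ref{tab} collects the results.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lll@{}}
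\toprule
Known about each bidder & $n=2$ & $n\ge3$\\
\midrule
Common regular prior, nondecreasing hazard rate & Holds & Fails\\
Common regular prior with mean $m$ & Holds & Fails if $m\ge m_n$\\
Common mean $m$ only & Holds & Fails if $m\ge m_n$\\
\bottomrule
\end{tabular}
\caption{Robust DIC--BIC equivalence with independent, possibly non-identical bidders}
\label{tab}
\end{table}

The negative results give a strict gap but do not measure it. They use Nature's freedom to treat bidders differently, so they say nothing about identically distributed signals. Two bidders with unequal means, and the low-mean cases missing from the table, are not settled here.

Section~2 sets out the model. Sections~3 and~4 treat two bidders and three or more bidders. Section~5 returns to known means, and Appendix~A verifies the two-bidder auction. I first describe the closest earlier work.

For a single buyer, Roesler and Szentes (2017) find the signal that is worst for the seller, and Du (2018) finds a mechanism that guarantees the resulting revenue. Carrasco et al.\ (2018) treat known moments. Brooks and Du (2021) prove the corresponding duality for common values. For independent private values with a binary prior, Chen and Yang (2023) find the seller-worst signals, show that they are symmetric even when asymmetry is allowed, and raise the question of a matching guarantee. The worst-case distributions below are built from the truncated Pareto distributions of Roesler--Szentes and Chen--Yang, and Lemma~\ref{lbayes} uses Chen and Yang's idea of working with the distribution of virtual values.

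Bachrach and Talgam-Cohen (2022) and Zhang (2022) obtain a matching guarantee for two \emph{identically distributed} bidders with a known mean, following work of Suzdaltsev (2022) on deterministic reserves. Zhang also covers some nonbinary priors. Open Question~3 of Bachrach and Talgam-Cohen asks for the optimal auction when the distributions need not be identical. Theorem~\ref{t1} answers it for two bidders with a common mean. Theorem~\ref{t3} shows that, for more bidders and means above the threshold, no DIC auction forms a saddle point with a product distribution. Making the reserve depend on the other bids goes back to the lookahead auction of Ronen (2001). Tang and Wang (2026) study non-identical independent bidders when the distribution of one order statistic is known.

The negative results also limit two foundations for dominant strategies: equivalence under known independent distributions (Manelli and Vincent, 2010; Gershkov et al., 2013), and maxmin optimality under a known value distribution and unknown beliefs (Chung and Ely, 2007).

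\section{Model}

\subsection{Auction Environment}

There is one good, which the seller values at zero, and there are $n\ge2$ risk-neutral bidders. Their values $v_i\in[0,1]$ are independent, with distributions $F=(F_1,\dots,F_n)$. For a distribution $G$, let $v_G(s)=\max\{x:\Pr_G(v\ge x)\ge s\}$, $s\in(0,1]$, be its decreasing quantile function. Its \emph{revenue curve} is $s\,v_G(s)$. Where $G$ has a positive density, the slope of this curve is the virtual value $\psi_G(x)=x-(1-G(x))/G'(x)$. An atom at $1$ has virtual value $1$.

\subsection{Information}

The seller knows that $F\in\mathcal F=\mathcal F_1\times\dots\times\mathcal F_n$.

\emph{Known prior.} True values are independent draws from $\Pi$. Each bidder observes a signal about his own true value, independently of the others, and $v_i$ is his posterior mean. Then $\mathcal F_i=\mathcal C(\Pi)$, the set of mean-preserving contractions of $\Pi$. Thus $G\in\mathcal C(\Pi)$ if
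\begin{equation}\label{mpc}
\int_x^1(1-G)\le\int_x^1(1-\Pi)\quad\text{for all }x,\text{ with equality at }x=0.
\end{equation}
Equivalently, $\int_0^s v_G\le\int_0^s v_\Pi$ for all $s$, with equality at $s=1$.

\emph{Known means.} Here $\mathcal F_i=\mathcal M(m_i)$, the set of distributions on $[0,1]$ with mean $m_i\in(0,1)$. This is the same as a known prior on $\{0,1\}$.

\subsection{Robust DIC--BIC Equivalence}

The definitions are those of Bachrach et al.\ (2026). Let $\mathcal D$ be the set of measurable, possibly randomized direct mechanisms in which truthful reporting is dominant and gives a nonnegative ex-post payoff. Let $\OPT(F)$ be the optimal revenue under $F$ subject to BIC and interim individual rationality. Equivalence holds if
\[
\RD:=\sup_{M\in\mathcal D}\inf_{F\in\mathcal F}\Rev(M,F)
\qquad\text{equals}\qquad
\RB:=\inf_{F\in\mathcal F}\OPT(F).
\]
Always $\RD\le\RB$.

I use Myerson's formula, which holds for arbitrary distributions (Monteiro and Svaiter, 2010). Let $\bar\psi_i(s)\le1$ be the slope of the least concave majorant of bidder $i$'s revenue curve. With $s_1,\dots,s_n$ independent and uniform on $[0,1]$,
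\begin{equation}\label{myerson}
\OPT(F)=\E\max\{0,\bar\psi_1(s_1),\dots,\bar\psi_n(s_n)\}.
\end{equation}

\subsection{Candidate Worst-Case Distributions}

For $z\in(0,1)$, define
\[
L(z)=-\ln(1-z),\qquad
g(z)=z-(1-z)L(z)=\sum_{j\ge2}\frac{z^j}{j(j-1)},\qquad
e(z)=\frac{g(z)}{zL(z)}.
\]
Then $g'=L$, and $g$ increases from $0$ to $1$. If $G$ is a nonzero power series with nonnegative coefficients, then $\ln G$ is convex in $\ln z$, so
\begin{equation}\label{logconvex}
G(w)/G(z)\ge (w/z)^{zG'(z)/G(z)}.
\end{equation}
For $G=g$ the convexity is strict, and the elasticity $1/e(z)$ increases strictly from $2$ to $\infty$.

A distribution has a \emph{Pareto block} $(k,b,z)$ if, with $\kappa=b-k>0$ and $a=1-z$, its quantile function is $k+\kappa a/s$ on $[a,1]$. The block has probability $z$, occupies $[k+\kappa a,b)$, and has constant virtual value $k$. It satisfies
\begin{equation}\label{blockmean}
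\E(b-v)^+=\kappa g(z).
\end{equation}
The equal-revenue distribution $E_a$ consists of the block $(0,1,1-a)$ and an atom at $1$. Its mean is $1-g(1-a)=a-a\ln a$.

Given a regular prior $\Pi$ and $z\in(0,1)$, put
\begin{equation}\label{kz}
b=v_\Pi(1-z),\qquad k=k(z)=b-\E_\Pi(b-v)^+/g(z).
\end{equation}
Let $\Pi^z$ agree with $\Pi$ above $b$ and have the block $(k,b,z)$ below $b$.

\begin{lemma}\label{lblock}
We have $k<\psi_\Pi(b)$ and $\Pi^z\in\mathcal C(\Pi)$. Inequality \eqref{mpc} is strict in the interior of the block.
\end{lemma}

\begin{proof}
On $[a,1]$, the function $ks+\kappa a-sv_\Pi(s)$ is strictly convex and vanishes at $a$. By \eqref{blockmean} and \eqref{kz}, its integral against $ds/s$ is zero. So it is first negative and then positive, and its slope $k-\psi_\Pi(b)$ at $a$ is negative. Hence $\int_0^s(v_\Pi-v_{\Pi^z})$ is positive for $a<s<1$ and zero otherwise. For the last claim, use $\int_x^1(1-G)=\max_s\int_0^s(v_G-x)$. When $G=\Pi^z$ and $x$ is interior to the block, the maximizer lies in $(a,1)$.
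\end{proof}

\section{Two Bidders}

\subsection{Statement of the Result}

With a known common mean $m$, choose $z$ so that $g(z)=1-m$, and set $b=1$ and $F^*=E_{1-z}$.

With a regular prior, choose $z$ so that $k(z)=0$, take $b$ from \eqref{kz}, and set $F^*=\Pi^z$. Such a $z$ exists by continuity: $k(z)\to\E_\Pi v>0$ as $z\to1$, while $k(z)<0$ when $b$ is the monopoly price, by Lemma~\ref{lblock}. In this section, for a regular prior, $m$ denotes $1-g(z)$.

In both cases, put $a=1-z$. Then $\E_{F^*}\min\{v,b\}=bm$. Define
\[
\bar f(y)=\frac{z^2-(1-y)^2}{2[g(z)-g(1-y)]}\quad(a\le y\le1),
\qquad
f(y)=\begin{cases}\bar f(y)-y\bar f'(y),&y\ge a,\\[2pt] f(a)\dfrac{m-y}{m-a},&y<a.\end{cases}
\]
The singularity of $\bar f$ at $a$ is removable. Next let
\begin{align}
p(x,y)&=1-z^2+(x-m)f(y)+(y-m)f(x),\label{p}\\
H(x\mid y)&=\frac{p^+(y,y)}{y}+\int_y^x\frac{\partial_sp^+(s,y)}{s}\,ds\qquad(0\le y\le x\le1),\notag
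\end{align}
where $p^+=\max\{p,0\}$ and $0/0=0$. Appendix~A.2 shows that $H(\cdot\mid y)$ is nondecreasing and at most one.

In the auction $D$, the higher bidder faces a price, with ties broken uniformly. Let $y$ be the other bid. If $y\ge b$, the price is $y$. If $y<b$, the price is $b\xi$, where $\xi\in[y/b,1]$ has distribution function $H(\cdot\mid y/b)$; with the remaining probability there is no sale. The bidder buys if his bid is at least the price. Each bidder thus faces a random price that does not depend on his own bid and is at least the other bid, so $D\in\mathcal D$.

\begin{theorem}\label{t1}
Let $n=2$. Suppose that $\mathcal F_1=\mathcal F_2=\mathcal C(\Pi)$ for a regular prior $\Pi$, or that $\mathcal F_1=\mathcal F_2=\mathcal M(m)$. Then robust DIC--BIC equivalence holds:
\[
\inf_{F\in\mathcal F}\Rev(D,F)=\RD=\RB=\OPT(F^*,F^*)=R,
\]
where $R=b(1-z^2)+\int_b^1(1-F^*)^2$.
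\end{theorem}

The next two propositions give the two bounds that prove the theorem.

\subsection{The Bayesian Upper Bound}

\begin{proposition}
The pair $(F^*,F^*)$ is feasible, and $\OPT(F^*,F^*)=R$.
\end{proposition}

\begin{proof}
Feasibility follows from Lemma~\ref{lblock} or from \eqref{blockmean}. The revenue curve of $F^*$ is concave and nondecreasing. By \eqref{myerson}, the second-price auction without a reserve is therefore optimal. It earns
\[
\int_0^1(1-F^*)^2=ab+\int_{ab}^b(ab/x)^2\,dx+\int_b^1(1-F^*)^2=R.\qedhere
\]
\end{proof}

\subsection{The Revenue Guarantee}

The following lemma is proved in Appendix~A.1.

\begin{lemma}\label{lf}
On $[a,1]$, $0\le f'\le f(a)/(m-a)$. Moreover,
\[
f(a)=\frac{z}{L(z)}\Big(1-\frac{e(z)}2\Big)\ge\frac a2,
\qquad
f(1)=\bar f(1)=\frac{z^2}{2g(z)}\ge\frac{1+a}2 .
\]
\end{lemma}

\begin{proposition}
$\Rev(D,F)\ge R$ for every $F\in\mathcal F$.
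\end{proposition}

\begin{proof}
Put $\tilde v_i=\min\{v_i/b,1\}$. By construction, $\int_{[y,x]}s\,dH(s\mid y)=p^+(x,y)$, and $p(1,1)=1$ by Lemma~\ref{lf}. So the revenue of $D$ at a value profile is
\[
b\,p^+(\tilde v_1,\tilde v_2)+(\min\{v_1,v_2\}-b)^+.
\]
Let $S_i=1-F_i$ and $\delta_i=\E\min\{v_i,b\}-bm$. By \eqref{p} and independence,
\begin{equation}\label{guar}
\Rev(D,F)\ge b(1-z^2)+\delta_1\E f(\tilde v_2)+\delta_2\E f(\tilde v_1)+\int_b^1S_1S_2 .
\end{equation}
With a known mean, $b=1$ and $\delta_i=0$, and the proof is complete.

With a known prior, let $S=1-\Pi$ and $\Delta_i(x)=\int_x^1(S-S_i)$. By \eqref{mpc}, $\Delta_i\ge0$ and $\Delta_i(b)=\delta_i$. For $j\ne i$, the function $S+S_j$ is nonincreasing, so integration by parts gives
\[
\int_b^1(S-S_i)(S+S_j)\le\delta_i\,(a+S_j(b)).
\]
Adding these two inequalities yields
\[
\int_b^1(S^2-S_1S_2)\le\delta_1\frac{a+S_2(b)}2+\delta_2\frac{a+S_1(b)}2 .
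\]
By Lemma~\ref{lf}, $f\ge a/2$ on $[0,1]$ and $f(1)\ge(1+a)/2$. Hence $\E f(\tilde v_j)\ge(a+S_j(b))/2$. Substituting in \eqref{guar} gives the claim.
\end{proof}

With a known mean, this proof uses only $\E[v_i\mid v_j]=m$. The guarantee therefore extends to every joint distribution with that property.

\section{Three or More Bidders}

\subsection{Statement of the Result}

For $n\ge3$, let $z_n$ be the unique solution of $e(z)=1/n$, and set $m_n=1-g(z_n)$. Since $z_n\to1$, we have $m_n\to0$.

\begin{theorem}\label{t2}
Let $n\ge3$ and $\mathcal F_i=\mathcal C(\Pi)$ for all $i$, where $\Pi$ is regular. Suppose that $\Pi$ has a nondecreasing hazard rate, or that its mean is at least $m_n$. Then robust DIC--BIC equivalence fails:
\[
\RD<\RB=\OPT(\Pi^{z_n},\dots,\Pi^{z_n}).
\]
\end{theorem}

Proposition~\ref{pminmax} proves the equality, and Proposition~\ref{pgap} proves the strict inequality.

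The gap is a cost of dominant strategies if the bidders commonly know $F$ and the seller can select the equilibrium. She can then ask every bidder to report $F$, and run the optimal auction for any report made by at least $n-1$ of them. This standard device (Maskin, 1999) has a truthful equilibrium that earns $\OPT(F)\ge\RB$.

\subsection{The Minmax BIC Revenue}

\begin{lemma}\label{lbayes}
Let $Q_1,\dots,Q_n\colon(0,1]\to[0,\infty)$ be nonincreasing, integrable, continuous, and piecewise $C^1$. Put $\omega_i(s)=-sQ_i'(s)$. Suppose that
\begin{equation}\label{cover}
\prod_i(1-s_i)\le\sum_i\int_{s_i}^1Q_i\qquad\text{for all }s\in[0,1]^n.
\end{equation}
Then, for every $F$,
\[
1-\OPT(F)\le\sum_i\Big[\int_0^1(1-v_{F_i})\,\omega_i+(1-v_{F_i}(1))\,Q_i(1)\Big].
\]
\end{lemma}

\begin{proof}
Let $s_i(x)$ be the length of the interval $\{\bar\psi_i>x\}$. By \eqref{myerson} and \eqref{cover},
\[
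1-\OPT(F)=\int_0^1\prod_i(1-s_i(x))\,dx\le\sum_i\int_0^1(1-\bar\psi_i^+)\,Q_i .
\]
Integrate by parts and use $\int_0^s(1-\bar\psi_i^+)\le s(1-v_{F_i}(s))$.
\end{proof}

\begin{proposition}\label{pminmax}
Under the assumptions of Theorem~\ref{t2}, $k(z_n)\ge0$ and $\RB=\OPT(\Pi^{z_n},\dots,\Pi^{z_n})$.
\end{proposition}

\begin{proof}
Write $z=z_n$, $a=1-z$, $L=L(z)$, and $g=g(z)$. Then $zL=ng$, which can be written as
\[
\frac1L-\frac1{\exp(L)-1}=\frac1n .
\]
The left side decreases in $L$ and exceeds $1/3$ at $L=2$. So $L>2$, and therefore $\exp(L)>1+L+L^2$. Substituting this bound gives $1/n>1/(L+1)$. We record
\begin{equation}\label{Ln}
L>n-1,\qquad aL^2<z .
\end{equation}

\emph{The sign of $k$.} If the hazard rate is nondecreasing, then $v_\Pi(s)$ is concave in $\ln(1/s)$. Thus $v_\Pi(s)\ge b\ln(1/s)/L$ on $[a,1]$, and
\[
\E_\Pi(b-v)^+\le b(z-g/L)=bg\,(n-1)/L<bg.
\]
If instead the mean is at least $m_n$, then $\E_\Pi(b-v)^+\le b\,\E_\Pi(1-v)\le bg$. In either case $k\ge0$ by \eqref{kz}.

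\emph{The lower bound.} For every bidder, take
\[
Q(s)=\begin{cases}(1-s)^{n-1},&s\le a,\\ z^{n-1}\ln(1/s)/L,&s\ge a.\end{cases}
\]
For $s\ge a$, inequality \eqref{logconvex} gives $n\int_s^1Q=z^ng(1-s)/g\ge(1-s)^n$. For $s\le a$, we have $n\int_s^1Q=(1-s)^n$. The arithmetic--geometric mean inequality now gives \eqref{cover}. Since $\int\omega=\int Q=1/n$ and $Q(1)=0$, Lemma~\ref{lbayes} yields $\OPT(F)\ge\sum_i\int v_{F_i}\omega$.

The weight $\omega$ equals $(n-1)s(1-s)^{n-2}$ below $a$ and $z^{n-1}/L$ above $a$. By \eqref{Ln}, $a<1/(n-1)$ and $(n-1)a<z/L$, so $\omega$ is nondecreasing. The quantile form of \eqref{mpc} then gives
\[
\int v_{F_i}\omega\ge\int v_\Pi\,\omega=\int v_{\Pi^z}\,\omega ,
\]
where the equality holds because $\omega$ is constant on $[a,1]$. Finally, the revenue curve of $\Pi^z$ is concave and nondecreasing, and its slope $\bar\psi$ is constant on $[a,1]$. Hence
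\[
n\int v_{\Pi^z}\,\omega=n\int\bar\psi\,Q=n\int_0^1\bar\psi(s)(1-s)^{n-1}ds=\OPT(\Pi^z,\dots,\Pi^z).\qedhere
\]
\end{proof}

\subsection{The Shortfall of Dominant-Strategy Mechanisms}

The next proposition allows asymmetric blocks and inactive bidders, for use in Section~5.

\begin{proposition}\label{pgap}
Let $F^*=(F_1^*,\dots,F_n^*)\in\mathcal F$. Suppose there are numbers $0\le k<b\le1$ and a set $N$ of at least two bidders with the following properties.
\begin{enumerate}
\item[(a)] For $i\in N$, $F_i^*$ has a Pareto block $(k,b,z_i)$. Its remaining mass either is an atom at $b=1$, or has a continuous positive density on $[b,1]$ with a nondecreasing virtual value greater than $k$. Each bidder outside $N$ has a deterministic value of at most $k$.
\item[(b)] For $i\in N$, $\mathcal F_i$ contains every mean-preserving contraction of $F_i^*$. It also contains $F_i^*+t\,h(x)dx$ for all small $|t|$, whenever $h$ is bounded, has compact support in the interior of the block, and satisfies $\int h=\int xh=0$.
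\item[(c)] Either $\sum_{i\in N}e(z_i)=1$, or $k>0$ and $N$ contains every bidder.
\end{enumerate}
Then $\RD<\OPT(F^*)$.
\end{proposition}

\begin{proof}
Hold the bidders outside $N$ at their deterministic values. From now on, all indices range over $N$. Write $\kappa=b-k$, $a_i=1-z_i$, $x_i=k+\kappa a_i$, and
\[
\ell=\prod_iz_i,\qquad \pi_i=\ell/z_i.
\]
Let $\psi_i$ be the virtual value under $F_i^*$. By \eqref{myerson}, $R:=\OPT(F^*)=\E\max_i\psi_i(v_i)$. Suppose, for a contradiction, that a sequence of mechanisms in $\mathcal D$ has guarantees tending to $R$. There are six steps.

\medskip\noindent\textbf{Step 1: Pass to a limit allocation rule.}

By the envelope formula and individual rationality, a mechanism in $\mathcal D$ with allocation rule $q$ earns at most
\[
r_q(v)=k\Big(1-\sum_iq_i(v)\Big)+\sum_i\Big[v_iq_i(v)-\int_{x_i}^{v_i}q_i(s,v_{-i})\,ds\Big]
\]
on the support of $F^*$. The first term covers any payments by bidders outside $N$.

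The set of measurable $q\ge0$ with $\sum_iq_i\le1$ is weakly compact in $L^2(F^*)$. The affine map $q\mapsto r_q$ is continuous on $L^2(F^*)$, because each $F_i^*$ has a density bounded away from zero on $[x_i,1)$. So there is a weak limit $q$ with
\begin{equation}\label{limit}
\E_Fr_q\ge R\quad\text{for every feasible $F$ with bounded density relative to $F^*$.}
\end{equation}
The remaining steps do not use monotonicity of $q$.

Integration by parts gives $\E_{F^*}r_q=k+\E\sum_i(\psi_i-k)q_i\le R$. Equality must hold, so
\begin{equation}\label{priority}
\sum_i(\psi_i-k)q_i=\max_i(\psi_i-k)\qquad F^*\text{-almost everywhere.}
\end{equation}
In particular, when some value is at least $b$, the good goes to a bidder with such a value.

In the second case of (c), the revenue of each mechanism in the sequence is at most $r_q-k(1-\sum_iq_i)$. In that case the limit also satisfies $\sum_iq_i=1$ almost everywhere.

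\medskip\noindent\textbf{Step 2: Revenue is constant under perturbations inside the blocks.}

In the blocks, use the coordinates $c_i=(b-v_i)/\kappa$, which range over $B=\prod_i(0,z_i)$. Define the bounded nonnegative functions
\[
P(c)=1-\sum_i\Big[(1-c_i)q_i(c)-\int_{c_i}^{z_i}q_i(s,c_{-i})\,ds\Big],
\qquad
U_i(c_{-i})=\int_0^{z_i}q_i(s,c_{-i})\,ds .
\]
Consider signed measures $\sigma_i=\alpha_i\delta_0+f_i(c)\,dc$ on $[0,z_i)$, with $f_i$ bounded. Write $\sigma_i(1)$ for the total mass. Define the multilinear form
\[
\Lambda(\sigma)=\int_BP\prod_if_i+\sum_i\alpha_i\int U_i\prod_{j\ne i}f_j .
\]
With $S_i(c)=\alpha_i+\int_0^cf_i$, Fubini's theorem gives
\begin{equation}\label{Lambda}
\Lambda(\sigma)=\prod_i\int f_i-\sum_i\int_Bq_i\,\big((1-c_i)S_i(c_i)\big)'\prod_{j\ne i}f_j .
\end{equation}
Let $\mu_i$ be the law of $(b-v_i)^+/\kappa$ under $F_i^*$. Its distribution function is $a_i/(1-c)$ and its mean is $g(z_i)$. By \eqref{Lambda}, $\Lambda(\mu)=\ell$.

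Call $h_i$ \emph{admissible} if it is bounded, has compact support in $(0,z_i)$, and satisfies $\int h_i=\int ch_i=0$. By (b), the measures $\sigma_i=\mu_i+t_ih_i\,dc$ correspond to a feasible $F$ when all $|t_i|$ are small. In $\E_Fr_q-k$, the allocation $q_i$ is integrated in $v_i$ against $-d[(v_i-k)(1-F_i(v_i))]$. By \eqref{priority}, values in $[b,1]$ contribute $R-k$ in total, as they do under $F^*$. Values below $b$ contribute only on $B$. Comparing with \eqref{Lambda},
\[
\E_Fr_q=R+\kappa\,(\ell-\Lambda(\sigma)).
\]
This function is affine in each $t_i$, and by \eqref{limit} it has a local minimum at $t=0$. A multi-affine function is harmonic, so it is constant. By multilinearity,
\begin{equation}\label{flat}
\Lambda(\sigma)=\ell\prod_i\sigma_i(1)
\end{equation}
whenever each $\sigma_i$ is a multiple of $\mu_i$ plus an admissible density.

\medskip\noindent\textbf{Step 3: Determine the interim allocations.}

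Let $\widehat Q_i(x)$ be bidder $i$'s interim allocation under $F^*$, and put $Q_i(c)=\widehat Q_i(b-\kappa c)$. By \eqref{priority}, $0\le Q_i\le\pi_i$ on $(0,z_i)$, and $\widehat Q_i\ge\pi_i$ on $[b,1]$.

Perturb only bidder $i$ in \eqref{Lambda} and \eqref{flat}. This shows that $\int Q_i\,((1-c)\phi)'\,dc=0$ for every smooth $\phi$ with compact support in $(0,z_i)$ and $\int\phi=0$. So $(1-c)Q_i'$ is a constant distribution, and
\[
Q_i(c)=A_i-\lambda_iL(c)\quad\text{almost everywhere,}
\]
for some constants $A_i\le\pi_i$ and $\lambda_i$.

I claim that $A_i=\pi_i$. Let $Y=\max_{j\ne i}\psi_j(v_j)$, which is at least $k$ and equals $k$ with probability $\pi_i$. Integrating the other bidders' payments by parts and using \eqref{priority},
\[
V(x):=\E_{F^*}[r_q\mid v_i=x]=(x-\psi_i(x))\widehat Q_i(x)+\E\max\{\psi_i(x),Y\}-\int_{x_i}^x\widehat Q_i .
\]
Put $V_0=\E Y-\int_{x_i}^b\widehat Q_i$. Outside a null set, $V(x)\to V_0+\kappa A_i$ as $x\uparrow b$. For $x\ge b$,
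\[
V(x)\ge V_0+(x-\psi_i(x))\pi_i+(\psi_i(x)-k)\pi_i-(x-b)\ge V_0+\kappa\pi_i-(x-b).
\]
Now move a small amount of mass to the uniform distribution on $(b-\eta,b)$. Take a fraction $1-\tau$ of it proportionally from $[b,b+\eta]$, and a fraction $\tau$ from a fixed lower interval in the block. Choose $\tau=O(\eta)$ to preserve the mean. This is a mean-preserving contraction with bounded density relative to $F_i^*$. By (b) and \eqref{limit}, it cannot lower the expectation of $V$. Letting $\eta\to0$ gives $A_i\ge\pi_i$, as claimed.

Since $\pi_i-Q_i(c_i)$ is the integral of $1-q_i$ over the other bidders' blocks, where their densities are bounded below, there is a constant $C$ with
\begin{equation}\label{top}
\int\big(1-q_i(c_i,c_{-i})\big)\,dc_{-i}\le Cc_i\qquad\text{for almost every }c_i .
\end{equation}

\medskip\noindent\textbf{Step 4: The good is always sold.}

Step~1 proved this in the second case of (c). In the first case, $Q_i\ge0$ implies $\lambda_i\le\pi_i/L(z_i)$. Also $\int L\,d\mu_i=L(z_i)-z_i$. So the probability that bidder $i$ wins with a value in his block is
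\[
\pi_iz_i-\lambda_i(L(z_i)-z_i)\ge\pi_i\Big(\frac{z_i}{L(z_i)}-a_i\Big)=\ell\,e(z_i).
\]
These probabilities sum to at least $\ell$. All such wins occur on $B$, which has probability $\ell$. Thus in both cases $\sum_iq_i=1$ almost everywhere on $B$, and
\begin{equation}\label{mustsell}
P(c)=\sum_i\Big[c_iq_i(c)+\int_{c_i}^{z_i}q_i(s,c_{-i})\,ds\Big].
\end{equation}

\medskip\noindent\textbf{Step 5: Extend the identity \eqref{flat}.}

I claim that \eqref{flat} holds whenever $\int c\,d\sigma_i=g(z_i)\sigma_i(1)$ for every $i$. Extend it in one coordinate $i$ at a time, holding the other measures fixed. The measure $\sigma_i-\sigma_i(1)\mu_i$ annihilates $1$ and $c$. Spread its atom uniformly over $(\eta,2\eta)$, and cut off its original density within $\eta$ of the endpoints. Restore the two moment conditions with vanishing multiples of two fixed test functions. The result is admissible.

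As $\eta\to0$, the cutoff and the corrections have a vanishing effect on $\Lambda$, because $P$ and the $U_j$ are bounded. So does spreading the atom, because $q_j\le1-q_i$ and \eqref{top} give
\[
\int|P(c_i,c_{-i})-U_i(c_{-i})|\,dc_{-i}+\sum_{j\ne i}\int U_j(c_i,c_{-ij})\,dc_{-ij}=O(c_i).
\]
This proves the claim.

For arbitrary bounded $f_i$, put $\gamma_i=\int cf_i\,dc/g(z_i)$ and choose $\alpha_i=\gamma_i-\int f_i$. The extended identity becomes
\begin{equation}\label{key}
\int_BP\prod_if_i+\sum_i\Big(\gamma_i-\int f_i\Big)\int U_i\prod_{j\ne i}f_j=\ell\prod_i\gamma_i .
\end{equation}

\medskip\noindent\textbf{Step 6: Test the identity near the top of the blocks.}

For small $\varepsilon>0$, put $\rho=\varepsilon\ln(1/\varepsilon)$. I use two densities on $(0,z_i)$.
\begin{itemize}
\item The density $\nu_i(c)=\varepsilon/(\varepsilon+c)^2$ has mass $1-O(\varepsilon)$, at most one, and has $\gamma_i=O(\rho)$.
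\item The uniform density $\beta_i$ on $(g(z_i),z_i)$ has mass one and a fixed $\gamma_i>1$.
\end{itemize}
For nonempty $T\subsetneq N$ and $i\notin T$, let
\[
X_i(T)=\int U_i\prod_{j\in T}\nu_j\prod_{j\notin T\cup\{i\}}\beta_j\ \ge0 .
\]

I show by induction on $|T|$ that $X_i(T)=O(\rho)$. For $T=\{j\}$, this follows from $q_i\le1-q_j$ and \eqref{top}. For larger $T$, apply \eqref{key} with $\nu_j$ on $T$ and $\beta_j$ off $T$. Since $P\ge0$,
\[
\sum_{i\notin T}(\gamma_i-1)X_i(T)\le O(\rho)+\sum_{j\in T}X_j(T\setminus\{j\})=O(\rho).
\]
The coefficients on the left are positive constants, which completes the induction.

Finally, use $\nu_i$ for every bidder. We have $c\,\nu_i(c)+\int_0^c\nu_i=1-\varepsilon\nu_i(c)$. Together with \eqref{mustsell} and $\sum_iq_i=1$, this gives
\[
\int_BP\prod_i\nu_i=\sum_iX_i(N\setminus\{i\})-\varepsilon\prod_i\int\nu_i .
\]
Substituting in \eqref{key},
\[
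\sum_i\Big(1-\int\nu_i+\gamma_i\Big)X_i(N\setminus\{i\})=\varepsilon\prod_i\int\nu_i+\ell\prod_i\gamma_i .
\]
The left side is $O(\rho^2)=o(\varepsilon)$. The right side is at least $\varepsilon/2$ for small $\varepsilon$. This is the required contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Take $F_i^*=\Pi^{z_n}$ for every bidder. Lemma~\ref{lblock} and Proposition~\ref{pminmax} give (a). A contraction of $\Pi^{z_n}$ is a contraction of $\Pi$. A perturbation as in (b) changes the left side of \eqref{mpc} only on a compact subset of the block's interior, where the inequality is strict. So (b) holds. Condition (c) holds because $ne(z_n)=1$. Propositions~\ref{pminmax} and~\ref{pgap} now give the theorem.
\end{proof}

\section{Known Means}

Proposition~\ref{pgap} applies equally when the seller knows only means. It also identifies exactly when a known lower bound on values overturns the two-bidder result.

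\begin{theorem}\label{t3}\leavevmode
\begin{enumerate}
\item[(i)] Let $\mathcal F_i=\mathcal M(m_i)$ for all $i$. If
\[
\sum_{i=1}^ne\big(g^{-1}(1-m_i)\big)\ge1,
\]
then $\RD<\RB$. The condition requires $n\ge3$. For a common mean $m$, it is equivalent to $m\ge m_n$.
\item[(ii)] Let $n=2$, and let each $\mathcal F_i$ consist of the distributions on $[\underline v,1]$ with mean $m$, where $0\le\underline v<m<1$. Let $a\in(0,1)$ solve $a-a\ln a=m$. Then robust DIC--BIC equivalence holds if and only if $\underline v\le a$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $\kappa\in(0,1]$, let $N=\{i:m_i>1-\kappa\}$. For $i\in N$, define $z_i$ by $\kappa g(z_i)=1-m_i$. The sum $\sum_{i\in N}e(z_i)$ is continuous in $\kappa$, because $e(z)\to0$ as $z\to1$. It is zero for small $\kappa$ and at least one at $\kappa=1$. Choose $\kappa$ so that it equals one. Since $e<1/2$, the set $N$ has at least three members.

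Put $k=1-\kappa$ and $\ell=\prod_{i\in N}z_i$. For $i\in N$, let $F_i^*$ consist of the block $(k,1,z_i)$ and an atom at $1$. For $i\notin N$, let $F_i^*$ be the point mass at $m_i\le k$. Then $F^*$ is feasible, and $\OPT(F^*)=1-\kappa\ell$.

In Lemma~\ref{lbayes}, take $Q_i(s)=\ell\,e(z_i)\ln(1/s)/g(z_i)$ for $i\in N$, and $Q_i=0$ otherwise. The weighted arithmetic--geometric mean inequality and \eqref{logconvex} give
\[
\sum_i\int_{s_i}^1Q_i=\ell\sum_{i\in N}e(z_i)\frac{g(1-s_i)}{g(z_i)}
\ge\ell\prod_{i\in N}\Big(\frac{g(1-s_i)}{g(z_i)}\Big)^{e(z_i)}\ge\prod_{i\in N}(1-s_i),
\]
so \eqref{cover} holds. Every feasible $F$ therefore satisfies
\[
1-\OPT(F)\le\sum_{i\in N}(1-m_i)\,\ell\,e(z_i)/g(z_i)=\kappa\ell.
\]
Thus $\RB=\OPT(F^*)$, and Proposition~\ref{pgap} applies.

(ii) If $\underline v\le a$, the worst case $E_a$ of Theorem~\ref{t1} is still feasible. The auction $D$ keeps its guarantee on the smaller feasible set, so equivalence holds.

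Suppose $\underline v>a$. Define $z$ and $\kappa$ by $\kappa z=1-\underline v$ and $\kappa g(z)=1-m$. Since $g(z)/z$ increases from $0$ to $1$, the solution exists and has $z>1-a$. Hence $\kappa<1$. Let each $F_i^*$ consist of the block $(1-\kappa,1,z)$ and an atom at $1$. Its support is $[\underline v,1]$, its mean is $m$, and $\OPT(F^*)=1-\kappa z^2$.

The elasticity of $g$ exceeds $2$. So there are $\alpha,\lambda>0$ such that $G(w)=\alpha w+\lambda g(w)$ satisfies $G(z)=z^2/2$ and $G'(z)=z$. By \eqref{logconvex}, $G(w)\ge w^2/2$. Hence $Q_i(s)=G'(1-s)=\alpha+\lambda\ln(1/s)$ satisfies \eqref{cover}. For every feasible $F$, Lemma~\ref{lbayes} gives
\[
1-\OPT(F)\le2\lambda(1-m)+2\alpha(1-\underline v)=2\kappa G(z)=\kappa z^2 .
\]
Again $\RB=\OPT(F^*)$, and Proposition~\ref{pgap} applies with $k=1-\kappa>0$.
\end{proof}

\appendix
\section{Omitted Proofs}

Throughout the appendix, $L=L(z)$, $g=g(z)$, and $a=1-z$. Note that $m-a=aL$ and $g=z-aL>0$.

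\subsection{Proof of Lemma~\ref{lf}}

Put $w=1-y\in[0,z]$ and
\[
\varphi(w)=\frac1{\bar f(y)}=\frac{2(g(z)-g(w))}{z^2-w^2}=\frac{\int_w^zL(u)\,du}{\int_w^zu\,du}.
\]
So $\varphi(w)$ is the average of the increasing function $L(u)/u$ over $[w,z]$, with weight $u$. In particular, $\varphi$ is increasing.

\medskip\noindent\emph{Boundary values.}
At $w=z$, we have $\varphi=L/z$, and $\varphi'$ is half the derivative of $L(u)/u$, namely $g/(2az^2)$. Hence
\[
f(a)=\frac zL-\frac g{2L^2}=\frac zL\Big(1-\frac{e(z)}2\Big)\ge\frac{3z}{4L}\ge\frac a2 .
\]
Since $\varphi'(0)=0$, we have $f(1)=\bar f(1)=z^2/(2g)$. The bound $f(1)\ge(1+a)/2$ is equivalent to the standard inequality $\ln(1/a)\ge2(1-a)/(1+a)$.

\medskip\noindent\emph{The lower bound on $f'$.}
As $f'=-y\bar f''$, it suffices to show that $\bar f$ is concave. Write $\bar f=(z+w)/(2A(w))$, where
\[
A(w)=\frac{g(z)-g(w)}{z-w}=\int_0^1L(tw+(1-t)z)\,dt .
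\]
The function $A$ is analytic off $[1,\infty)$ and maps the upper half-plane into itself. On $(-\infty,1)$ it is real and increases from $-\infty$. The power series of $g$ shows that $A(-z)>0$. So $A$ has exactly one real zero $w_0$, and $w_0<-z$.

The function $-1/A$ also maps the upper half-plane into itself. By Nevanlinna's theorem (Donoghue, 1974, Chapter~II), it has the form
\[
-\frac1{A(w)}=\alpha+\beta w+\int\Big(\frac1{t-w}-\frac t{1+t^2}\Big)\nu(dt),\qquad\beta\ge0,\ \nu\ge0,
\]
where $\nu$ vanishes on every open interval across which the function continues analytically with real values. Thus $\nu$ is carried by $\{w_0\}\cup[1,\infty)$. Multiplying by $z+w$ and differentiating twice gives
\[
-\bar f''=\beta+\int\frac{z+t}{(t-w)^3}\,\nu(dt).
\]
For $w\in[0,z]$, the integrand is positive at $t=w_0$ and for $t\ge1$. So $\bar f$ is concave.

\medskip\noindent\emph{The upper bound on $f'$.}
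Let $K=aL^2/z^2$. We have $f'=y(\varphi\varphi''-2\varphi'^2)/\varphi^3\le y\varphi''/\varphi^2$, and $f(a)/(m-a)\ge3/(4zK)$. It therefore suffices to prove
\begin{equation}\label{goal}
zK\,y\,\varphi''/\varphi^2\le3/4 .
\end{equation}

The function $(1-u)L(u)^2/u^2=[L(u)/(2\sinh(L(u)/2))]^2$ decreases from $1$. So $K\le1$, and $L(u)/u\ge\sqrt{K/(1-u)}$ for $u\le z$. The right side is increasing in $u$, so its average over $[w,z]$ with weight $u$ is at least its unweighted average. This gives
\begin{equation}\label{philow}
\varphi(w)\ge\frac{2\sqrt K}{\sqrt y+\sqrt a}.
\end{equation}

Next, $g(w)=w^2\int_0^1(1-t)(1-tw)^{-1}dt$. Partial fractions give
\[
\varphi(w)=2\int_0^1\frac{1-t}{1-t^2z^2}\Big(\frac{tz^2}{z+w}+\frac1{1-tw}\Big)dt .
\]
Put $J=4\int_0^1t(1-t)(1-t^2z^2)^{-1}dt$. Differentiate twice, and substitute $t=1/(1+u)$ in the second term:
\[
\varphi''(w)=\frac{z^2J}{(z+w)^3}+\int_0^\infty\frac{4u\,du}{(u+y)^3(u+a)(u+1+z)} .
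\]
With $a/y=\exp(-2s)$, direct integration gives
\[
y(\sqrt y+\sqrt a)^2\int_0^\infty\frac{u\,du}{(u+y)^3(u+a)}=\frac{\sinh s\cosh s-s}{2\sinh s\,(\cosh s-1)}\le\frac23 .
\]
The last inequality says that $3s+\sinh s\cosh s-4\sinh s\ge0$. This holds because the expression vanishes at zero and has derivative $2(\cosh s-1)^2$. The case $s=0$ follows by continuity. Consequently,
\[
y\varphi''\le\frac Jz+\frac8{3(1+z)(\sqrt y+\sqrt a)^2}.
\]
Use $K\le1$ and $\varphi\ge\varphi(0)$ for the first term, and \eqref{philow} for the second. The left side of \eqref{goal} is then at most $J/\varphi(0)^2+2z/(3(1+z))$. It remains to show that
\begin{equation}\label{series}
(1+z)J\le\frac{9+z}{12}\,\varphi(0)^2 .
\end{equation}

Let $d_l=2/((l+1)(l+2))$. Then $\varphi(0)=\sum_{l\ge0}d_lz^l$ and $J=\sum_{i\ge0}2d_{2i+1}z^{2i}$. The terms of degree at most one in \eqref{series} satisfy $\frac23+\frac23z\le\frac34+\frac7{12}z$. For $l\ge2$, the coefficient of $z^l$ on the left is at most $2d_l$. The coefficient in $\varphi(0)^2$ is $\frac49=\frac83d_2$ for $l=2$, and at least $2d_l+\frac23d_{l-1}\ge\frac83d_l$ for $l\ge3$. So the coefficient on the right is at least $2d_l$, which proves \eqref{series}. \qed

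\subsection{Proof of Validity of $H$}

\emph{The case $y\ge a$.}
For $x,y\in[a,1]$, Lemma~\ref{lf} gives
\[
\partial_xp(x,y)=f(y)+(y-m)f'(x)\ge f(a)-(m-a)f'(x)\ge0 .
\]
Also $p(a,a)=1-z^2-2aLf(a)=az/L>0$. By symmetry, $p>0$ on $[a,1]^2$, and $H(\cdot\mid y)$ is nondecreasing.

Since $(\bar f/y)'=-f/y^2$ and $f(1)=\bar f(1)$, we have $\int f\,dE_y=\bar f(y)$. Let $M(y)=y-y\ln y$ be the mean of $E_y$, so that $M-yM'=y$. Put
\[
W(y)=(M(y)-m)\bar f(y)=\tfrac12\big(z^2-(1-y)^2\big).
\]
Then
\begin{align*}
yH(1\mid y)=\int p(x,y)\,dE_y(x)&=1-z^2+(M-m)f+(y-m)\bar f\\
&=1-z^2+2W-yW'=y .
\end{align*}
So $H(1\mid y)=1$. In particular, $\int_a^1\partial_sp(s,a)\,ds/s=1-z/L$.

\medskip\noindent\emph{The case $y<a$.}
Let $t=(m-y)/(m-a)=1+(a-y)/(aL)$, so that $1<t\le1+1/L$. For every $x$,
\[
p(x,y)=t\,p(x,a)-(t-1)(1-z^2).
\]
The function $p(\cdot,a)$ has slope $2f(a)>0$ below $a$ and is nondecreasing above $a$. So $H(\cdot\mid y)$ is nondecreasing. Splitting its integral at $a$ gives
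\begin{equation}\label{Hbound}
H(1\mid y)\le p^+(a,y)/y+t(1-z/L).
\end{equation}
Substituting $p(a,a)=az/L$, we find
\[
p(a,y)+yt(1-z/L)-y=-(t-1)(a-y)(1-z/L)<0 .
\]
If $p(a,y)>0$, this identity shows that $y>0$ and that the right side of \eqref{Hbound} is less than one. If $p(a,y)\le0$, that right side is at most
\[
(1+1/L)(1-z/L)=1-g/L^2<1 .
\]
In both cases $H(1\mid y)\le1$. \qed

\begin{thebibliography}{99}\small

\bibitem{BCTYZ} Bachrach, N., Chen, Y.-C., Talgam-Cohen, I., Yang, X., and Zhang, W. (2026). Revenue guarantee equivalence between dominant-strategy and Bayesian mechanisms. arXiv:2610.29208.

\bibitem{BT} Bachrach, N. and Talgam-Cohen, I. (2022). Distributional robustness: From pricing to auctions. arXiv:2205.09008. Extended abstract in \emph{EC'22}.

\bibitem{BD} Brooks, B. and Du, S. (2021). Optimal auction design with common values: An informationally robust approach. \emph{Econometrica}, 89.

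\bibitem{C} Carrasco, V., Farinha Luz, V., Kos, N., Messner, M., Monteiro, P., and Moreira, H. (2018). Optimal selling mechanisms under moment conditions. \emph{Journal of Economic Theory}, 177.

\bibitem{CY} Chen, Y.-C. and Yang, X. (2023). Information design in optimal auctions. \emph{Journal of Economic Theory}, 212. arXiv:2010.08990.

\bibitem{CE} Chung, K.-S. and Ely, J. C. (2007). Foundations of dominant-strategy mechanisms. \emph{Review of Economic Studies}, 74.

\bibitem{Don} Donoghue, W. F. (1974). \emph{Monotone Matrix Functions and Analytic Continuation}. Springer.

\bibitem{Du} Du, S. (2018). Robust mechanisms under common valuation. \emph{Econometrica}, 86.

\bibitem{G} Gershkov, A., Goeree, J. K., Kushnir, A., Moldovanu, B., and Shi, X. (2013). On the equivalence of Bayesian and dominant strategy implementation. \emph{Econometrica}, 81.

\bibitem{MV} Manelli, A. M. and Vincent, D. R. (2010). Bayesian and dominant-strategy implementation in the independent private-values model. \emph{Econometrica}, 78.

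\bibitem{Mas} Maskin, E. (1999). Nash equilibrium and welfare optimality. \emph{Review of Economic Studies}, 66.

\bibitem{MS} Monteiro, P. K. and Svaiter, B. F. (2010). Optimal auction with a general distribution: Virtual valuation without densities. \emph{Journal of Mathematical Economics}, 46.

\bibitem{My} Myerson, R. B. (1981). Optimal auction design. \emph{Mathematics of Operations Research}, 6.

\bibitem{RS} Roesler, A.-K. and Szentes, B. (2017). Buyer-optimal learning and monopoly pricing. \emph{American Economic Review}, 107.

\bibitem{Ro} Ronen, A. (2001). On approximating optimal auctions. In \emph{EC'01}.

\bibitem{Su} Suzdaltsev, A. (2022). Distributionally robust pricing in independent private value auctions. \emph{Journal of Economic Theory}, 206. arXiv:2008.01618.

\bibitem{TW} Tang, Z. G. and Wang, S. (2026). Robust mechanism design with anonymous information. arXiv:2602.20429.

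\bibitem{Z} Zhang, W. (2022). Information-robust optimal auctions. arXiv:2205.04137.

\end{thebibliography}
\end{document}
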